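# The Axiomatization of Single-Target Betweenness Extends to Rational Edge Multiplicities and to No Larger Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Kośny and Skibski characterized single-target Betweenness, Stress and Random Walk Betweenness Centralities on multigraphs, and left edge-weighted graphs open. We determine how far their theorems extend when weights are edge multiplicities from a subfield $K$ of the reals. The characterizations of Betweenness and Stress hold for $K=\mathbb Q$ and fail for every other $K$. For real weights, we construct a measure that satisfies all seven axioms of Betweenness, yet equals Stress for almost all weights whenever every source is at distance at least two from the target. The obstruction is a Dehn invariant, as in Hilbert's third problem. Using it, we describe all measures that satisfy the axioms and all values that the axioms determine. No further axioms of a general cut-and-paste form restore uniqueness, while one axiom that rescales weights does. In contrast, the characterization of Random Walk Betweenness, with Edge Multiplication applied to all positive factors in $K$, extends to every $K$.

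## 1 Introduction

Medial centralities measure how much of the traffic in a network depends on a given node. Stress Centrality [13] counts the shortest paths through the node, and Betweenness Centrality [9] counts their share among all shortest paths. Random Walk Betweenness [2] counts the visits of a random walk instead.

Axioms give a principled way to choose among such measures. Kośny and Skibski [11] characterized all three on directed multigraphs with one target. Betweenness and Stress share six of their axioms, which we call *structural*: Locality, Additivity, Node Redirect, Target Proxy, Symmetry and Direct Link Domination. A seventh axiom, Atom, fixes the values on two-node graphs and separates the two measures.

Their paper ends by proposing edge-weighted graphs as an extension. In their model, the strength of a connection is its number of parallel edges, and a sequence of nodes is counted with the product of these numbers. All definitions and axioms remain meaningful when the multiplicities are real, and the measures still satisfy their axioms. The question is whether uniqueness survives.

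We show that for Betweenness and Stress it survives over the rationals and over no larger field. Over the reals, the failure is not confined to exceptional graphs. One measure satisfies all the axioms of Betweenness, but for almost all weights it evaluates every source at distance at least two from the target exactly as Stress does.

The reason is geometric. View a shortest path with weights $a_1,\dots,a_d$ as a box with these side lengths. The weighted number of shortest paths is then a volume, and the axioms cut boxes parallel to their faces and paste the pieces together. Dehn [7] showed that such operations cannot turn a $\sqrt2\times\sqrt2$ square into a $1\times2$ rectangle. A continuity axiom would bridge the gap. As in Hilbert's third problem [6], the issue is whether cutting and pasting suffice without one.

Our main theorem shows that this picture describes the axioms exactly. A measure satisfies the structural axioms if and only if it is Betweenness with each source's contribution to each distance layer multiplied by a function of a Dehn invariant. From this we obtain an exact criterion for when the axioms determine the centrality of a node.

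The lower bound does not depend on the particular axioms of [11]. It persists after adding all valid *cut-and-paste axioms*, which compare graphs whose weights are linearly related in a way that preserves the count of shortest paths. On the other hand, one multiplicative axiom restores uniqueness. The system for Random Walk Betweenness already contains such an axiom, and we prove that it extends to every field. Table 1 summarizes the results.

| Axiom system | $K=\mathbb Q$ | $K\ne\mathbb Q$ | Theorem |
|---|:-:|:-:|:-:|
| Betweenness or Stress | ✓ | ✗ | 2 |
| The same, with all valid cut-and-paste axioms | ✓ | ✗ | 3 |
| The same, with Weight Transfer | ✓ | ✓ | 4 |
| Random Walk Betweenness | ✓ | ✓ | 5 |

*Table 1: Systems that characterize a unique measure for edge multiplicities in $K$.*

### 1.1 Related Work

To our knowledge, [11] contains the only previous characterizations of these measures by graph operations. Boldi and Vigna [3] test Betweenness against three axioms. Bloch, Jackson and Tebaldi [1] axiomatize how given statistics of a node are aggregated. Node Redirect, Edge Swap and Edge Multiplication come from the characterization of PageRank by Wąs and Skibski [15]. The same authors characterized four feedback centralities for real edge weights without a continuity axiom [14].

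Brandes [4] discusses edge weights both as lengths and as multiplicities. We consider only multiplicities, since this is the reading that extends the model of [11].

The invariant for rectangles is due to Dehn [7], and Hadwiger [10] treats dissections in higher dimensions. Eppstein [8] proved that the invariant is complete for orthogonal polygons and studied its rank. Our Lemma 7 is the corresponding standard fact for boxes, which we prove for completeness. The rank in Example 2 also appears in Nisan's work on branching programs [12].

From [11] we take the elementary properties in Lemma 2, the idea of applying Node Redirect to the reversed graph, and the new node technique used for Theorem 5. Their induction on distance is not available here, because a general weighted graph cannot be brought to a form where Target Proxy shortens it.

## 2 Preliminaries

Fix a subfield $K\subseteq\mathbb R$. A *graph* $G=(V,c)$ consists of a finite set of nodes and edge weights $c:V\times V\to K_{\ge0}$. Its *edges* are the pairs of positive weight, and self-loops are allowed. Integer weights give the multigraphs of [11]. We write $\deg(u)=\sum_w c(u,w)$.

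A *path* is a sequence of consecutive edges and may repeat nodes. Its *length* is its number of edges, and its *weight* is the product of their weights. The empty path has weight $1$. The least length of a path from $s$ to $v$ is $dist_{s,v}(G)$. The total weight of the shortest paths from $s$ to $t$ is $\sigma_{s,t}(G)$, and that of those containing $v$ is $\sigma_{s,t}(G,v)$.

### 2.1 Our Setting

Let $\mathcal G_t$ be the class of graphs in which every node has a path to the *target* $t$. Nodes carry weights $b:V\to\mathbb R_{\ge0}$, and nodes of positive weight are *sources*. The function $\mathbb 1^s$ gives weight $1$ to $s$ and $0$ to other nodes.

The *sum* of two graphs takes the union of their node sets and adds their edge and node weights. *Merging* $u$ into $v$, written $M_{u\to v}$, identifies $u$ with $v$ and adds the corresponding weights. *Redirecting* $u$ into $v$ first deletes all edges leaving $u$ and then merges $u$ into $v$. Two distinct nodes $u,v$ are *out-twins* if $c(u,\cdot)=c(v,\cdot)$, and *in-twins* if $c(\cdot,u)=c(\cdot,v)$.

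Our redirecting follows [15]. The definition printed in [11] keeps the self-loops of $u$. All our counterexamples ignore self-loops, so they work under either convention.

### 2.2 Centralities

A *t-centrality* assigns a real number $F^t_v(G,b)\ge0$ to every target $t$, graph $G\in\mathcal G_t$, node weights $b$ and node $v$.

**Definition 1.** *t-Stress* and *t-Betweenness* are
$$S^t_v(G,b)=\sum_{s}b(s)\,\sigma_{s,t}(G,v),\qquad B^t_v(G,b)=\sum_{s}b(s)\,\frac{\sigma_{s,t}(G,v)}{\sigma_{s,t}(G)}.$$

**Definition 2.** *t-Random Walk Betweenness* is the solution of
$$x_v=b(v)+\sum_{u\ne t}x_u\frac{c(u,v)}{\deg(u)}\qquad(v\in V).\tag{1}$$

System (1) counts the expected visits of a random walk that stops at $t$. Its solution is unique because the walk reaches $t$ with probability one.

**Example 1.** (Diamond) Let $s$ be the only source, with weight $1$. Take a path $s\to u\to t$ with weights $1,1$ and a path $s\to v\to t$ with weights $\sqrt2,\sqrt2$. On $(s,u,v,t)$, t-Stress equals $(3,1,2,3)$ and t-Betweenness equals $(1,\frac13,\frac23,1)$.

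## 3 Axiomatization of Dehn Centralities

### 3.1 Structural Axioms

The following are the axioms of [11], with multiplicities in $K$. Each is required for all $G\in\mathcal G_t$ and all node weights.

**Axiom 1.** (Locality) If $G,G'\in\mathcal G_t$ share only $t$, then in $(G,b)+(G',b')$ the two centralities of $t$ add up, and every other node keeps its centrality.

**Axiom 2.** (Additivity) $F^t(G,b+b')=F^t(G,b)+F^t(G,b')$.

**Axiom 3.** (Node Redirect) If $u,v\ne t$ are out-twins, then redirecting $u$ into $v$ gives $v$ the sum of their centralities and changes no other centrality.

**Axiom 4.** (Target Proxy) Let $v\neq t$ and $b(t)=0$. If $(v,t)$ has weight $1$ and is both the only edge leaving $v$ and the only edge entering $t$, then $F^v_w(M_{t\to v}(G,b))=F^t_w(G,b)$ for all $w\ne t$.

**Axiom 5.** (Symmetry) If the reversed graph $G^R$ belongs to $\mathcal G_s$, then $F^s(G^R,\mathbb 1^t)=F^t(G,\mathbb 1^s)$.

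**Axiom 6.** (Direct Link Domination) If $c(v,t)>0$ and $u\ne t$, then deleting the edge $(v,u)$ changes no centrality.

### 3.2 Dehn Invariant

All tensor products are over $\mathbb Q$. Thus $a_1\otimes\dots\otimes a_d$ is additive in each factor, and rational scalars can be moved between factors. Irrational scalars cannot: $\sqrt2\otimes\sqrt2\ne1\otimes2$.

**Definition 3.** For $d=dist_{s,t}(G)$, the *Dehn invariant* of $s$ is
$$D_{s,t}(G)=\sum_{(e_1,\dots,e_d)}c(e_1)\otimes\dots\otimes c(e_d)\in K^{\otimes d},$$
where the sum runs over the shortest paths from $s$ to $t$.

For $d\ge1$, let $\mathcal D_d$ be the set of nonempty sums of tensors $a_1\otimes\dots\otimes a_d$ with all $a_j\in K_{>0}$. Let $\mathcal D_0$ contain only the empty tensor $\mathbf e$, with $\mathbf e\otimes a=a$. We write $D^R$ for $D$ with its factors reversed. We write $|D|$ for the number obtained by replacing $\otimes$ with multiplication, so $|D_{s,t}(G)|=\sigma_{s,t}(G)$.

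**Definition 4.** A *profile* is a function $\varphi(D,i)\ge0$, defined for all $d\ge0$, $D\in\mathcal D_d$ and $i\in\{0,\dots,d\}$, such that
$$\varphi(D\otimes1,i)=\varphi(D,i)=\varphi(D^R,d-i).\tag{2}$$
Its *Dehn centrality* is
$$F^t_v(G,b)=\sum_{s:\ \sigma_{s,t}(G,v)>0}b(s)\,\varphi\big(D_{s,t}(G),dist_{s,v}(G)\big)\,\frac{\sigma_{s,t}(G,v)}{\sigma_{s,t}(G)}.\tag{3}$$

For a single unit source, $\varphi(D,i)$ is the total centrality of the nodes at distance $i$ from it. The profile $\varphi=1$ gives t-Betweenness, and $\varphi=|D|$ gives t-Stress.

**Theorem 1.** *For every subfield $K\subseteq\mathbb R$, a t-centrality satisfies Axioms 1–6 if and only if it is a Dehn centrality.*

*Sketch of the proof.* The full proof is in Appendix A. For a source at distance $d$ from the target, we unfold the first $d-1$ steps into disjoint paths. A path that does not continue directly to the target is cut into small pieces. Each piece is merged with a piece of a shortest path and removed by Direct Link Domination. Only disjoint shortest paths remain. Non-negativity forces the centralities within a layer to be proportional to path weights. Finally, two collections of paths with the same Dehn invariant can be cut into the same pieces, so their layer totals agree. ∎

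## 4 Limits of the Axiomatizations of t-Betweenness and t-Stress

### 4.1 Atom Axioms

For $k\in K_{>0}$, let $A_k$ consist of two nodes $s,t$ and one edge $(s,t)$ of weight $k$.

**Axiom 7.** (Atom $1$-$1$) $F^t_s(A_k,\mathbb 1^s)=F^t_t(A_k,\mathbb 1^s)=1$ for every $k\in K_{>0}$.

**Axiom 8.** (Atom $k$-$k$) $F^t_s(A_k,\mathbb 1^s)=F^t_t(A_k,\mathbb 1^s)=k$ for every $k\in K_{>0}$.

Call a pair $(D,i)$ *atomic* if $D=\mathbf e$, or if
$$D=1\otimes\dots\otimes1\otimes a\otimes1\otimes\dots\otimes1$$
for some $a\in K_{>0}$ placed in position $i$ or $i+1$.

**Theorem 2.** *Fix one Atom axiom. The t-centralities that satisfy it and Axioms 1–6 all agree on a node $v$ of $(G,b)$ if and only if $(D_{s,t}(G),dist_{s,v}(G))$ is atomic for every source $s$ with $\sigma_{s,t}(G,v)>0$. Otherwise, their values at $v$ are unbounded.*

*In particular, these seven axioms characterize t-Betweenness (for Atom $1$-$1$) or t-Stress (for Atom $k$-$k$) if and only if $K=\mathbb Q$.*

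*Proof.* Let $f(k)=1$ or $f(k)=k$, according to the Atom axiom. By Theorem 1, we must consider the profiles with $\varphi(k,0)=\varphi(k,1)=f(k)$.

For an atomic pair with $D\neq\mathbf e$, use (2) to remove the trailing ones, reverse the tensor, and remove the remaining ones. This gives $\varphi(D,i)=f(|D|)$. Also, $\varphi(\mathbf e,0)=\varphi(1,0)=f(1)$. So the condition is sufficient.

Next, we check that the three pairs in (2) are either all atomic or all non-atomic. The only nontrivial implication is from $(D\otimes1,i)$ to $(D,i)$, with $d\ge1$. If $a$ is in position at most $d$, cancel the last factor. Otherwise $i=d$ and $D\otimes1=1^{\otimes d}\otimes a$. This forces $a\in\mathbb Q$, so $D=1^{\otimes(d-1)}\otimes a$, as required.

Hence, for every $\lambda\ge0$, the function equal to $f(|D|)$ on atomic pairs and to $\lambda$ elsewhere is a profile. If the condition fails, the value (3) grows without bound with $\lambda$.

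For $K=\mathbb Q$ every pair is atomic. If $a\in K_{>0}$ is irrational, then $(a\otimes a,1)$ is not atomic, and it occurs at the middle node of a two-edge path. ∎

For instance, on the path $s\to v\to t$ with weights $\sqrt2,1$ and source $s$, the axioms determine the centralities of $s$ and $v$, but not that of $t$. The next example shows that several natural strengthenings do not restore uniqueness.

**Example 2.** (Rank) Let $\varphi(D,i)$ be the rank of $D$ as an element of $K^{\otimes i}\otimes K^{\otimes(d-i)}$. This is a profile, and it equals $1$ for $i\in\{0,d\}$. So its Dehn centrality satisfies all seven axioms of t-Betweenness and always gives the target the value $\sum_s b(s)$.

Rank is preserved by appending any nonzero factor and by invertible linear maps on the factors. Therefore this measure also satisfies Target Proxy for a proxy edge of any weight, and it is unchanged when all edge weights are multiplied by a common factor. Nevertheless, on the diamond it equals $(1,\frac23,\frac43,1)$. It ranks $v$ above both the source and the target.

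### 4.2 Cut-and-Paste Axioms

One might hope to restore uniqueness by adding more operations of the same kind. We now rule this out.

A *template* is a directed graph with a source and a target, whose edges are labeled by polynomials of degree at most one in $\mathbb Q[x_1,\dots,x_p]$. Its *count* is the sum, over shortest paths from the source to the target, of the products of their labels. Finitely many graphs, each with one unit source, are *linearly related* if they arise from templates with the same count by one substitution $x\in K^p$ that makes all labels positive.

**Definition 5.** A *cut-and-paste axiom* is any collection of requirements of the following form. Each concerns the centralities in a list of linearly related graphs, and its truth is unaffected when all these centralities are multiplied by one positive number.

For a single unit source, Axioms 3–6 have this form. For Node Redirect, use one variable per edge, with shared variables for corresponding edges of the twins. Other such axioms can describe subdividing all edges, deleting any edge that lies on no shortest path from the source, or exchanging the two weights at an intermediate node with one incoming and one outgoing edge. Every condition on the ranking within one single-source graph also qualifies.

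**Theorem 3.** *Let $K\ne\mathbb Q$ and $n\ge1$. There is a t-centrality $F\ne B$ with the following properties.*

1. *$F$ satisfies Axioms 1–6, Atom $1$-$1$, and every cut-and-paste axiom satisfied by $B$.*
2. *$F=B$ whenever all edge weights are rational, or all sources are within distance $n$ of $t$.*
3. *$F=S$ whenever $1$ and the edge weights are linearly independent over $\mathbb Q$ and all sources are at distance greater than $n$ from $t$.*

*The same holds with $B$ and $S$ exchanged and Atom $k$-$k$ in place of Atom $1$-$1$.*

For $K=\mathbb R$ and any fixed set of edges, the independence in part 3 holds for Lebesgue-almost all weights. Part 2 shows that extending Atom to all graphs of bounded size does not help either.

*Proof.* Fix a basis $\{1\}\cup\{\beta_j\}$ of $K$ over $\mathbb Q$, and take an indeterminate $\xi_j$ for each $\beta_j$. For $a=q_0+\sum_jq_j\beta_j$, put $\hat a=q_0+\sum_jq_j\xi_j$. Define a linear map from tensors to polynomials by
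$$P(a_1\otimes\dots\otimes a_d)=\hat a_1\cdots\hat a_d.$$
Both $P(D)$ and $|D|$ are unchanged by reversal and by appending $1$. Hence
$$\varphi(D,i)=\begin{cases}1&\text{if }\deg P(D)\le n,\\ |D|&\text{otherwise}\end{cases}$$
is a profile. Let $F$ be its Dehn centrality. It satisfies Axioms 1–6 by Theorem 1.

The degree of $P(D_{s,t}(G))$ is at most $dist_{s,t}(G)$, and it is zero for rational weights. This gives part 2 and Atom $1$-$1$. On a path of $n+1$ edges of irrational weight $a>1$, with a unit source at its start, the target gets $a^{n+1}$. So $F\ne B$.

Consider linearly related graphs, with common count $\Sigma$ and substitution $x$. Every label $\ell$ satisfies $\widehat{\ell(x)}=\ell(\hat x_1,\dots,\hat x_p)$. So all these graphs have $P(D)=\Sigma(\hat x_1,\dots,\hat x_p)$ and $|D|=\Sigma(x)$. Thus either $F=B$ on all of them, or $F=\Sigma(x)\cdot B$ on all of them. This proves part 1.

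Under the assumptions of part 3, the linear parts of the polynomials $\widehat{c(e)}$ are linearly independent, and hence algebraically independent. For a source at distance $d$, the degree-$d$ part of $P(D)$ is a nonempty sum of distinct monomials in them. So $\deg P(D)=d>n$, and $F=S$.

For the last statement, exchange the two values in the definition of $\varphi$. ∎

### 4.3 Weight Transfer

Uniqueness returns once an axiom multiplies weights. The following is a variant of Edge Compensation from [14].

**Axiom 9.** (Weight Transfer) Let $v\ne t$ have no self-loop, let $b(v)=0$, and let $k\in K_{>0}$. Multiplying the weights of the edges leaving $v$ by $k$, and dividing those entering $v$ by $k$, changes no centrality.

**Theorem 4.** *For every subfield $K\subseteq\mathbb R$, a t-centrality satisfies Axioms 1–6, Weight Transfer and Atom $1$-$1$ if and only if it is t-Betweenness. With Atom $k$-$k$ instead, the same holds for t-Stress.*

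*Proof.* The operation preserves the weight of every path from a source to $t$, so both measures satisfy the axiom.

Conversely, let $\varphi$ be the profile given by Theorem 1, and fix $(D,i)$. If $d\le1$, the pair is atomic. Otherwise, realize $D$ by internally disjoint paths of length $d$ from a unit source to $t$. Choose $j\in\{i,i+1\}$ with $1\le j\le d$. By Weight Transfer, move the whole weight of each path onto its $j$-th edge. This preserves $|D|$ and all centralities, and makes the pair atomic. Hence $\varphi(D,i)=f(|D|)$, as in the proof of Theorem 2. ∎

## 5 Axiomatization of t-Random Walk Betweenness

The two remaining axioms of [11] take the following form.

**Axiom 10.** (Edge Swap) Let $u,v\ne t$ be distinct nodes with equal centralities and $\deg(u)=\deg(v)$. Let $k\in K$ satisfy $0<k\le\min\{c(u,u'),c(v,v')\}$. Move weight $k$ from $(u,u')$ to $(u,v')$, and weight $k$ from $(v,v')$ to $(v,u')$. If the resulting graph is in $\mathcal G_t$, no centrality changes.

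**Axiom 11.** (Edge Multiplication) Multiplying the weights of all edges leaving one node by $k\in K_{>0}$ changes no centrality.

**Theorem 5.** *For every subfield $K\subseteq\mathbb R$, a t-centrality satisfies Locality, Node Redirect, Target Proxy, Edge Swap, Edge Multiplication and Atom $1$-$1$ if and only if it is t-Random Walk Betweenness.*

*Sketch of the proof.* The full proof is in Appendix B. We place a new target behind $t$. By Edge Swap, we hand the outgoing edges of each node to a new node whose weight is the old node's centrality. Every source is now within two steps of the target. Edge Multiplication sets the last weight on each path to $1$, so only one weight per path can be irrational. Node Redirect and non-negativity then yield system (1). ∎

## 6 Conclusions

For edge multiplicities in a subfield of the reals, the axioms of Kośny and Skibski characterize Betweenness and Stress exactly when the field is $\mathbb Q$. Over larger fields, all their solutions are described by a Dehn invariant. Further cut-and-paste axioms do not restore uniqueness, while Weight Transfer does. The characterization of Random Walk Betweenness needs no additional axiom.

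Weights interpreted as lengths remain to be studied. There, a direct link need not be a shortest path, so Direct Link Domination itself has to be changed.

## A Proof of Theorem 1

### A.1 Dehn Centrality ⇒ Axioms

**Lemma 1.** *Every Dehn centrality satisfies Axioms 1–6.*

*Proof.* Additivity is immediate from (3), so it suffices to consider one unit source $s$.

*Locality and Direct Link Domination.* A shortest path to $t$ never leaves $t$, so it stays in the summand containing $s$. It also never uses an edge $(v,u)$ with $u\ne t$ when $(v,t)$ is an edge.

*Symmetry.* Reversal replaces $D$ by $D^R$ and position $i$ by $d-i$, and it preserves path weights. Apply (2).

*Target Proxy.* For $s\ne t$, the shortest paths to $t$ are the shortest paths to $v$ in the merged graph, followed by an edge of weight $1$. Apply (2).

*Node Redirect.* The twins $u,v$ are equally far from $t$, so a shortest path contains at most one of them. Renaming $u$ as $v$ maps the paths from $s$ to $t$ onto those of the redirected graph, preserving length. A shortest path that enters $v$ from $w$ has a preimage for each of the edges $(w,u),(w,v)$ that exists. Their weight sequences agree except at this edge, where they sum to the new weight. Every other shortest path has one preimage, with the same weights.

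Hence $D$ and $\sigma_{s,t}$ are preserved, the total weights of paths through $u$ and $v$ add up, and those through other nodes are unchanged. Positions on shortest paths are preserved as well. ∎

### A.2 Axioms ⇒ Dehn Centrality

Throughout this subsection, $F$ satisfies Axioms 1–6.

**Lemma 2.** (Basic Properties)

- *(a) Renaming a node other than the target changes no centrality. This uses only Node Redirect.*
- *(b) $F^t(G,b)=\sum_s b(s)F^t(G,\mathbb 1^s)$.*
- *(c) Centralities do not depend on the edges leaving $t$.*
- *(d) Let $b=\mathbb 1^s$ with $s\ne t$. Then the target can also be renamed. Moreover, if $u,v\notin\{s,t\}$ are in-twins, then deleting the edges entering $u$ and merging $u$ into $v$ adds their centralities and changes no other centrality.*

*Proof.* (a) Add an out-twin $v'$ of $v$ with no incoming edges and zero weight. Redirecting $v'$ into $v$ gives the original graph. Redirecting $v$ into $v'$ gives the renamed one.

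(b) A non-negative additive function on $\mathbb R_{\ge0}$ is linear [5].

(c) By (b), all centralities vanish when $b=0$. By Locality, a self-loop of any weight can therefore be added to or removed from $t$. While a self-loop is present, Direct Link Domination removes any other edge leaving $t$.

(d) By (c), replace the edges leaving $t$ with an edge of weight $1$ to every node. Every node is now reachable from $s$, so Symmetry applies. In the reversed graph, $t$ is not the target and $u,v$ are out-twins. Apply (a) or Node Redirect, reverse again, and use (c). ∎

We call the operation in (d) *joining* in-twins.

Fix $d\ge2$. A *fan* consists of a base graph $H\in\mathcal G_t$, a new node $s^*$, and one or more *threads*. Its node weights are $\mathbb 1^{s^*}$. A thread
$$\tau=(a_1,\dots,a_{d-1};y)$$
is a path $s^*\to\tau_1\to\dots\to\tau_{d-1}$ through new nodes of its own, with weights $a_j>0$. Its last node has edges into $H$, whose weights form the nonzero vector $y$.

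A thread is a *box* if $y$ is supported on $t$. We then write it as $(a_1,\dots,a_d)$, where $a_d=y(t)$, and put $\operatorname{vol}(\tau)=a_1\cdots a_d$. A *bundle* is a fan whose base is the single node $t$ with no edges.

A *cut* replaces a thread $\tau$ by two threads $\tau',\tau''$ that sum to $\tau$ in one of the $d$ coordinates and agree with $\tau$ in the others.

**Lemma 3.** (Cutting) *After a cut, the centralities of $\tau'_i$ and $\tau''_i$ sum to the former centrality of $\tau_i$, for every $i$. No other centrality changes.*

*Proof.* Suppose the cut is in coordinate $j$. For $i=d-1,d-2,\dots,j$ in turn, the nodes $\tau'_i,\tau''_i$ are out-twins, and we redirect one into the other. For $i=1,\dots,j-1$ in turn, they are in-twins, and we join them. The result is the original fan. Apply Node Redirect and Lemma 2(d). ∎

**Lemma 4.** (Pruning) *Suppose a fan contains a box, and $\tau=(a_1,\dots,a_{d-1};y)$ is a thread with $y(t)=0$. Then the nodes $\tau_i$ have centrality zero, and deleting $\tau$ changes no other centrality.*

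*Proof.* Let $\pi=(p_1,\dots,p_d)$ be a box. Choose an integer $N$ with $a_j/N<p_j$ for all $j<d$. Cut $\tau$ into $N^{d-1}$ pieces $(a_1/N,\dots,a_{d-1}/N;y)$. Cut $\pi$ so that two of its pieces, $\pi'$ and $\pi''$, have these same first $d-1$ coordinates. This is possible by cutting off one such piece and halving its last coordinate.

Let $\rho$ be a piece of $\tau$. It differs from $\pi'$ only in the last coordinate, so we can combine them by undoing a cut. The last node of the combined thread has an edge to $t$. Direct Link Domination deletes its other edges, which leaves exactly $\pi'$. Thus deleting $\rho$ adds the centrality of each $\rho_i$ to that of $\pi'_i$ and changes nothing else.

The same argument with $\pi''$ shows that deleting $\rho$ does not change the centrality of $\pi'_i$. So every $\rho_i$ has centrality zero. Delete the pieces of $\tau$ one at a time, reassemble $\pi$, and apply Lemma 3. ∎

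**Lemma 5.** (Unfolding) *Let $dist_{s,t}(G)=d\ge2$. Form a bundle with one box for each shortest path from $s$ to $t$, having the same weights. Then $F^t_v(G,\mathbb 1^s)$ is the total centrality of the copies of $v$ in this bundle, where $s^*$ is the copy of $s$ and $t$ is its own copy.*

*Proof.* Form a fan with base $G$. For each path of length $d-1$ from $s$, with nodes $s=v_0,v_1,\dots,v_{d-1}$, include the thread
$$\big(c(v_0,v_1),\dots,c(v_{d-2},v_{d-1});\,c(v_{d-1},\cdot)\big).$$
Regard its $i$-th node as a copy of $v_i$. No path from $s$ of length below $d$ reaches $t$, so each such path can be extended. In particular, the last coordinate is nonzero.

For $i=1,\dots,d-1$ in turn, join the nodes in position $i$ whose paths agree up to $v_i$. They are in-twins at that stage. The threads become a tree with one node for each path from $s$ of length at most $d-1$.

Each leaf is an out-twin of the node of $G$ that it copies, so redirect it into that node. The same then holds for the preceding level, and so on up to $s^*$. We arrive at $(G,\mathbb 1^s)$. Hence $F^t_v(G,\mathbb 1^s)$ is the total centrality of $v$ and its copies in the fan.

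Return to the fan. Threads with $y(t)>0$ correspond to shortest paths, and Direct Link Domination turns them into boxes. By Lemma 4, the other threads have zero centralities and can be deleted. What remains is the sum of the bundle and $(G,0)$. Locality and Lemma 2(b) finish the proof. ∎

**Lemma 6.** (Volume) *In a bundle, for each $i\in\{1,\dots,d-1\}$, the centralities of the nodes $\tau_i$ are proportional to $\operatorname{vol}(\tau)$.*

*Proof.* Let $N$ be an integer large enough that all sides of all boxes exceed $1/N$. Cut each side $a$ into $\lfloor Na\rfloor$ parts of length $1/N$ and at most one shorter part. By Lemma 2(a), equal boxes in one bundle have equal centralities. So all cubes of side $1/N$ have the same value $m_N$ in position $i$.

Any other piece $\rho$ has value at most $m_N$. Indeed, we can cut a copy of $\rho$ out of a cube without changing the value of $\rho$. That copy has the same value as $\rho$, and by non-negativity it has value at most $m_N$.

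Consequently, for each original box $\tau=(a_1,\dots,a_d)$, the centrality $z_\tau$ of $\tau_i$ satisfies
$$m_N\prod_j\lfloor Na_j\rfloor\le z_\tau\le m_N\prod_j\lceil Na_j\rceil.$$
For another original box $\tau'=(a'_1,\dots,a'_d)$, this gives
$$z_\tau\prod_j\lfloor Na'_j\rfloor\le z_{\tau'}\prod_j\lceil Na_j\rceil.$$
Divide by $N^d$ and let $N\to\infty$ to get $z_\tau\operatorname{vol}(\tau')\le z_{\tau'}\operatorname{vol}(\tau)$. Exchanging $\tau$ and $\tau'$ gives equality. ∎

**Lemma 7.** (Common Refinement) *Two bundles with the same Dehn invariant can be cut into the same multiset of boxes.*

*Proof.* We first find positive numbers in $K$, linearly independent over $\mathbb Q$, such that every side in both bundles is a positive integer combination of them.

Let $1,u_1,\dots,u_r$ be a basis of the rational span of $1$ and the sides. For rational $\varepsilon>0$, choose rationals $q_j$ with $0<u_j-q_j<\varepsilon/(r+1)$, and put
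$$\gamma_j=\frac{u_j-q_j}{\varepsilon}\quad(1\le j\le r),\qquad\gamma_0=1-\sum_{j=1}^r\gamma_j.$$
These numbers are positive and form a basis of the same space. For a side $a=p_0+\sum_jp_ju_j$, let $\bar a=p_0+\sum_jp_jq_j\in\mathbb Q$. Then
$$a=\bar a\,\gamma_0+\sum_{j=1}^r(\bar a+\varepsilon p_j)\gamma_j.$$
As $\varepsilon\to0$, every coefficient tends to $a>0$. So for small $\varepsilon$, all coefficients of all sides are positive rationals. Dividing the $\gamma_j$ by a common denominator makes the coefficients integers.

Now cut both bundles into boxes $(\gamma_{j_1},\dots,\gamma_{j_d})$. Cuts preserve the Dehn invariant, and the tensors $\gamma_{j_1}\otimes\dots\otimes\gamma_{j_d}$ are linearly independent. So each box occurs equally often in the two results. ∎

**Lemma 8.** *$F$ is a Dehn centrality.*

*Proof.* By Lemma 2(b), it suffices to establish (3) for $b=\mathbb 1^s$. Let $d=dist_{s,t}(G)$.

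*Distance at least 2.* For $D\in\mathcal D_d$, let $\varphi(D,i)$ be the total centrality at distance $i$ from $s^*$ in a bundle with invariant $D$. This is well defined by Lemmas 2, 3 and 7. Lemmas 5 and 6 give (3).

*Distance 1.* Let $\varphi(k,0)$ and $\varphi(k,1)$ be the centralities of the source and the target in $A_k$. By Direct Link Domination, delete all edges leaving $s$ except $(s,t)$. By Node Redirect, move the node weight of $s$ to a new out-twin with no incoming edges. The result is the sum of a copy of $A_{c(s,t)}$ and a graph with zero node weights. Locality gives (3).

*Distance 0.* Write $(G,\mathbb 1^t)$ as the sum of $(G,0)$ and the single node $t$ with weight $1$. By Locality, all nodes other than $t$ have centrality zero. Target Proxy applied to $A_1$, together with Lemma 2(c), shows that the single node has centrality $\varphi(1,0)$. We take this as $\varphi(\mathbf e,0)$.

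It remains to check (2), which holds by definition for $d=0$. For $d\ge1$, realize $D$ by a bundle, or by a single edge if $d=1$. All its nodes are reachable from the source, so Symmetry gives $\varphi(D^R,d-i)=\varphi(D,i)$. Appending an edge of weight $1$ from its target to a new target, and applying Target Proxy and Lemma 2(c), gives $\varphi(D\otimes1,i)=\varphi(D,i)$. ∎

## B Proof of Theorem 5

### B.1 t-Random Walk Betweenness ⇒ Axioms

We use the uniqueness of the solution of (1).

- *Locality.* The equation of a non-target node involves only its own summand, and the two equations of $t$ add up.
- *Node Redirect.* Add the equations of the twins and treat $x_u+x_v$ as one unknown. This gives the system of the redirected graph.
- *Target Proxy.* The equations of the nodes other than $t$ form the system of the merged graph with target $v$.
- *Edge Swap.* Since $x_u/\deg(u)=x_v/\deg(v)$, the old solution also solves the new system.
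- *Edge Multiplication and Atom $1$-$1$.* Both are immediate from (1).

### B.2 Axioms ⇒ t-Random Walk Betweenness

Let $F$ satisfy the axioms of Theorem 5. Lemma 2(a) remains available, since it uses only Node Redirect.

**Lemma 9.** (Arrow) *Both nodes of $(A_k,x\cdot\mathbb 1^s)$ have centrality $x$, for every $x\ge0$. Moreover, in any graph, increasing $c(t,t)$ by $1$ changes no centrality.*

*Proof.* Split $s$ into two out-twins. By Node Redirect and Locality, both centralities are additive in $x$. They are non-negative and equal $1$ at $x=1$, so they equal $x$.

By Target Proxy applied to $(A_1,0)$, a single node with zero node weight and a unit self-loop has centrality zero. Locality gives the second statement. ∎

In a graph with target $r$, call a node other than $r$ a *collector* if its only outgoing edge leads to $r$. Call it an *emitter* if it has no incoming edges and all its outgoing edges lead to collectors.

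**Lemma 10.** (Two Steps) *If every node other than $r$ is a collector or an emitter, then every collector $v$ has centrality*
$$b(v)+\sum_{\text{emitters }u}b(u)\frac{c(u,v)}{\deg(u)}.$$

*Proof.* By Edge Multiplication, assume $\deg(u)=1$ for all $u\ne r$. All collectors are then out-twins. By Node Redirect, split each collector into one copy of zero node weight for each incoming edge, and one copy without incoming edges that carries its node weight.

By Locality, each component of the graph without $r$ can be evaluated separately, together with a copy of $r$ that has zero node weight and no self-loop. There are three cases.

*A copy without incoming edges* has centrality $b(v)$, by Lemma 9.

*A copy entered from $r$* by an edge of weight $k$ has some centrality $h(k)$. Node Redirect and Locality give $h(2k)=2h(k)$. Edge Multiplication at $r$ gives $h(2k)=h(k)$. So $h(k)=0$.

*A copy entered from an emitter $u$* by an edge of weight $p$ lies in a component consisting of $u$ and its collectors. The other collectors can be redirected into one. So, for fixed $b(u)$, the centrality of the copy is a function $g(p)$ of $p\in K\cap(0,1]$. Node Redirect gives $g(p+q)=g(p)+g(q)$ whenever $p+q\le1$. Thus $g(p)=p\,g(1)$ for rational $p$. Since $g\ge0$, it is monotone, and the formula holds for all $p$. Finally, Target Proxy and Lemma 9 give $g(1)=b(u)$.

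Summing over the copies of $v$ proves the formula. ∎

**Lemma 11.** *$F$ is t-Random Walk Betweenness.*

*Proof.* Fix $G=(V,c)\in\mathcal G_t$ and $b$, and put $x_v=F^t_v(G,b)$. Add a new target $r$ with zero node weight. Replace every edge $(t,w)$ by an edge $(r,w)$ of the same weight, and add an edge $(t,r)$ of weight $1$. Merging $r$ into $t$ gives $G$ with $c(t,t)$ increased by $1$. So, by Target Proxy and Lemma 9, each $v\in V$ still has centrality $x_v$.

Process the nodes $u\in V\setminus\{t\}$ one at a time. Add a node $u'$ with node weight $x_u$ and a single edge $(u',r)$ of weight $\deg(u)$. By Locality and Lemma 9, $u'$ has centrality $x_u$, and no other non-target centrality changes.

For each original edge $(u,w)$, apply Edge Swap with $k=c(u,w)$ to $(u,w)$ and $(u',r)$. All intermediate graphs lie in $\mathcal G_r$. Indeed, after the first swap $u$ has an edge to $r$, so any old path to $r$ either avoids $u$ or can be shortened at $u$.

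At the end, every node of $V$ is a collector. Each $u'$ is an emitter with node weight $x_u$ and the original outgoing edges of $u$. Lemma 10 now says that $x$ satisfies (1). ∎
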